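\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\wfomc}{\text{\normalfont\scshape wfomc}}
\newcommand{\w}{\text{\normalfont\scshape w}}
\newcommand{\bk}{{\bm{k}}}
\newcommand{\bd}{{\bm{d}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bh}{{\bm{h}}}
\newcommand{\bmm}{{\bm{m}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ax}[1]{\mathit{#1}}

\begin{document}

\begin{frontmatter}

\title{Lifted Inference beyond First-Order Logic,\\ One Element at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact inference in many statistical relational models amounts to Weighted First Order Model Counting (WFOMC). Malhotra, Bizzaro and Serafini proved that WFOMC for two-variable logic with counting quantifiers (C$^2$) takes time polynomial in the domain size, even when one relation must form a directed acyclic graph, a connected graph, or a directed or undirected tree or forest. We give a short proof of their full theorem from first principles. The bounded degree information that decides a C$^2$ sentence also shows which elements are sources or leaves. Once this information is fixed, such an element can be chosen in advance and deleted. One further bit per element does the same for connectivity. All the constraints are then handled by a single recurrence, which we call \emph{counting by peeling}. The proof uses no Skolemization, inclusion--exclusion, interpolation or graph polynomials, and it does not assume that C$^2$ itself is tractable.
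\end{abstract}

\begin{highlights}
\item One recurrence handles counting quantifiers, acyclicity, connectivity and forests.
\item Each constraint enters through an elementary fact about deleting a node.
\item No earlier domain-liftability result is used.
\end{highlights}

\begin{keyword}
Lifted Inference \sep Weighted Model Counting \sep Counting Quantifiers \sep Domain Recursion \sep Directed Acyclic Graphs \sep Connected Graphs \sep Forests
\end{keyword}

\end{frontmatter}

\section{Introduction}

Models in Statistical Relational Learning, such as Markov Logic Networks \cite{MLN}, describe probability distributions over relational structures. Their partition functions and marginals can be obtained by \emph{Weighted First Order Model Counting} (WFOMC). Given a sentence $\Phi$ and a weight $\w(\omega)$ for each interpretation $\omega$ on the domain $\{1,\dots,n\}$, one asks for
\begin{equation}
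\wfomc(\Phi,n)=\sum_{\omega\models\Phi}\w(\omega).
\end{equation}
A class of sentences is \emph{domain-liftable} if, for each of its sentences, this sum can be found in time polynomial in $n$ \cite{VdB}.

The two-variable fragment FO$^2$ is domain-liftable \cite{VdB,Skolem}, and so is its extension C$^2$ with counting quantifiers \cite{Kuzelka}. Three variables already give a $\#\mathrm{P}_1$-complete problem \cite{Beame}. Malhotra, Bizzaro and Serafini \cite{MBS} showed that several properties outside first-order logic can nevertheless be added to C$^2$. Their theorem says that \emph{C$^2$ with cardinality constraints stays domain-liftable if one binary relation is required to be a directed acyclic graph (DAG), a connected graph, a tree, a forest, a directed tree or a directed forest}. Their proof, like the later one by Kuang et al.\ \cite{Kuang}, has two layers. A sequence of reductions first replaces the C$^2$ sentence by a universally quantified FO$^2$ sentence with signed weights. The graph constraints are then imposed by counting arguments that differ from one constraint to another.

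In this paper, we replace both layers by one recurrence. The truth of a C$^2$ sentence in normal form depends only on the \emph{profile} of each element, which records its own atoms and how many elements are related to it in each possible way, up to a fixed threshold (Proposition~\ref{prop:profiles}). So it suffices to count interpretations with prescribed profiles. Suppose that these must be acyclic. The profiles already tell us which elements are sources, so we can select one source, \emph{the same for all the interpretations being counted}, and delete it. This does not affect acyclicity, and leaves smaller problems of the same kind. Nothing is counted twice, so no correction is needed. For forests we delete a node with at most one neighbor. For connectivity we delete a node known to be reachable, and mark its neighbors as reachable. We call this method \emph{counting by peeling} (Lemma~\ref{lem:peel}).

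After discussing earlier work in Section~\ref{sec:related} and fixing the setting in Section~\ref{sec:background}, we derive the recurrence in Section~\ref{sec:main}. Sections~\ref{sec:dag}--\ref{sec:forest} check its hypotheses for each constraint. Theorems~\ref{thm:dag}--\ref{thm:forest} together form the theorem of \cite{MBS}.

\section{Related Work}\label{sec:related}

Van den Broeck \cite{VdB} proved that universally quantified FO$^2$ is domain-liftable, and Beame et al.\ \cite{Beame} gave a closed formula for its WFOMC. Existential quantifiers were eliminated by Skolemization with negative weights \cite{Skolem}, and counting quantifiers by a reduction to cardinality constraints \cite{Kuzelka}. On this basis, van Bremen and Ku\v{z}elka \cite{Tree} treated trees with the matrix-tree theorem. The proof in \cite{MBS} combines the same reductions with a lemma on splitting the domain and with three recurrences: inclusion--exclusion over sources for DAGs, a count of rooted graphs for connectivity, and a decomposition into trees for forests. Kuang et al.\ \cite{Kuang} recovered these axioms, and obtained further ones, from analogues of the Tutte and directed chromatic polynomials. They compute these by dynamic programming and interpolation, again after reducing to universally quantified FO$^2$. From all this machinery we keep only two elementary devices, both proved below: Scott's naming of subformulas \cite{Scott,GOR}, and symbolic weights for cardinality constraints \cite{Kuzelka,MBS}.

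Our method is a form of \emph{domain recursion} \cite{VdB}, which was used for the linear order axiom in \cite{Order} and for sampling in \cite{Sampling}. The closest works are those of Sun et al.\ \cite{Sun} and Zou et al.\ \cite{Zou}. They handle C$^2$ directly, by giving each element bounded counters and recording how many elements are in each state. In the absence of a graph axiom, our recurrence is a variant of theirs. They process the elements in an order fixed beforehand. What we add is that letting the states choose the next element makes the same computation enforce the graph axioms.

The deletion rules themselves are classical. Removing sources is Kahn's topological sort \cite{Kahn}. It has been used to count and sample DAGs without inclusion--exclusion \cite{GPV,GGP}, and the word ``peeling'' appears in \cite{GGP} for a related decomposition. Removing leaves is a standard way to count trees \cite{Moon}, and graph search has been used to count connected graphs \cite{Spencer}.

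\section{Background}\label{sec:background}

\subsection{Basic Notation}
Let $[n]=\{1,\dots,n\}$. Bold letters are vectors of non-negative integers. We write $|\bk|$ for the sum of the entries of $\bk$, $\one_s$ for the unit vector with index $s$, and $X^{\bk}$ for the monomial $\prod_s X_s^{k_s}$. The truncation $\min(K,\bk)$ is taken in each entry.

\subsection{First-Order Logic}
We fix a finite relational language with a distinguished binary predicate $R$. Equality is allowed. An \emph{interpretation} $\omega$ on a finite domain $\Delta$ gives a truth value to each ground atom. Its \emph{graph} $G_\omega$ has node set $\Delta$, and an arc $a\to c$ whenever $a\neq c$ and $\omega\models R(a,c)$. We use the abbreviations
\[
\ax{Irr}(R)\coloneqq\forall x.\,\neg R(x,x),\qquad
\ax{Sym}(R)\coloneqq\forall xy.\,(R(x,y)\to R(y,x)).
\]

Formulas of C$^2$ use only the variables $x$ and $y$, and may contain the quantifiers $\exists^{\geq q}$, $\exists^{\leq q}$ and $\exists^{=q}$ besides $\forall$ and $\exists$. For a predicate $P$, let $|P|$ be its number of true ground atoms. A \emph{cardinality constraint} is any condition on $n$ and the numbers $|P|$ that can be tested in time polynomial in $n$.

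A \emph{1-type} $i$ is a truth assignment to the relational atoms whose only variable is $x$. A \emph{2-table} $l$ is a truth assignment to those in which both $x$ and $y$ occur. Exchanging $x$ and $y$ turns $l$ into a 2-table $\bar l$. In an interpretation, each element has one 1-type and each ordered pair of distinct elements has one 2-table. If $(a,c)$ has 2-table $l$, then $(c,a)$ has 2-table $\bar l$.

\subsection{Weighted First Order Model Counting}\label{sec:wfomc}
Each predicate $P$ has two real weights $w(P)$ and $\bar w(P)$. The weight $\w(\omega)$ is the product of a factor $w(P)$ for each true ground atom of $P$ and a factor $\bar w(P)$ for each false one, over all $P$. Running time counts arithmetic operations. For rational weights, our polynomial bounds also hold for bit operations.

\begin{definition}\label{def:liftable}
An \emph{axiom} is a condition $\Lambda$ on interpretations. It is \emph{liftable} if, for every fixed C$^2$ sentence $\Phi$, cardinality constraint $\Gamma$ and choice of weights, $\wfomc(\Phi\land\Gamma\land\Lambda,n)$ can be computed in time polynomial in $n\geq1$.
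\end{definition}

Conjoining a C$^2$ sentence or a cardinality constraint to a liftable axiom gives a liftable axiom, since the new conjunct can be absorbed into $\Phi$ or $\Gamma$.

We dispose of $\Gamma$ once and for all. Replace each $w(P)$ by $w(P)z_P$, where $z_P$ is an indeterminate. The coefficient of $\prod_P z_P^{m_P}$ in $\wfomc(\Phi\land\Lambda,n)$ is then the total weight of the models with $|P|=m_P$ for all $P$. There are polynomially many coefficients, and we add up those allowed by $\Gamma$. It therefore suffices to compute $\wfomc(\Phi\land\Lambda,n)$ with these symbolic weights.

Nullary predicates can be removed by a finite case distinction. A ground atom of $P$ with three or more distinct constants affects neither a two-variable sentence nor $G_\omega$. It only multiplies the count by $w(P)z_P+\bar w(P)$, so we leave such atoms out. An interpretation is now just a choice of 1-types and 2-tables. Let $w_i$ and $v_l$ be the products of the literal weights in $i$ and in $l$. Then $\w(\omega)$ has one factor $w_i$ for each element and one factor $v_l=v_{\bar l}$ for each unordered pair.

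\subsection{Profiles in \texorpdfstring{C$^2$}{C2}}

\begin{definition}[Profile]
Fix a threshold $K\geq 2$. The \emph{profile} of an element $a$ in $\omega$ is the pair $(i,\bd)$, where $i$ is the 1-type of $a$ and, for each 1-type $j$ and 2-table $l$,
\[
d_{jl}=\min\bigl(K,\ \#\{c\neq a:\ c\text{ has 1-type }j\text{ and }(a,c)\text{ has 2-table }l\}\bigr).
\]
\end{definition}

The number of possible profiles is independent of the domain. The next statement is a version of Scott's normal form \cite{Scott,GOR}.

\begin{proposition}\label{prop:profiles}
Let $\Phi$ be a C$^2$ sentence. One can add fresh unary predicates so that, for every large enough $K$, there is a set $A$ of profiles with the following property. On each non-empty domain, forgetting the fresh predicates is a bijection from the interpretations whose profiles all lie in $A$ to the models of $\Phi$.
\end{proposition}

\begin{proof}
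Express all quantifiers through $\exists^{\geq q}$ and Boolean connectives. Up to exchanging the variables, an innermost quantified subformula is $\exists^{\geq q}y.\,\phi(x,y)$, where $\phi$ is quantifier-free and need not contain $x$. Replace it by $U(x)$, with $U$ fresh, and record the condition
\begin{equation}\label{eq:scott}
U(x)\leftrightarrow\exists^{\geq q}y.\,\phi(x,y).
\end{equation}
Repeat until $\Phi$ has become a quantifier-free formula $\phi_0(x,y)$. Each interpretation of the original language has exactly one expansion in which all elements satisfy the recorded conditions. In it, $\phi_0$ has the truth value of $\Phi$ under every assignment of the variables. Record $\phi_0(x,x)$ as a last condition.

Let $K$ be at least every $q$ that occurs. We claim that the profile of $a$ decides whether $a$ satisfies the conditions. Its 1-type decides $U(a)$, $\phi(a,a)$ and $\phi_0(a,a)$. Given that 1-type, the truth of $\phi(a,c)$ for $c\neq a$ depends only on the 1-type of $c$ and the 2-table of $(a,c)$. Finally, truncating non-negative summands at $K$ does not change whether their sum reaches $q$. This proves the claim, and we take for $A$ the profiles that satisfy all the conditions.
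\end{proof}

We give the fresh predicates both weights $1$, so that the bijection preserves $\w(\omega)$ as well as $G_\omega$.

\section{Main Approach: Counting by Peeling}\label{sec:main}

A \emph{marked graph} $(G,M)$ is a loopless directed graph with a set $M$ of marked nodes. To \emph{peel} a node is to mark all its out-neighbors and then delete it. A \emph{marked interpretation} $(\omega,M)$ is peeled in the same way, using the arcs of $G_\omega$. The marks will matter only for connectivity.

The \emph{state} of an element is the triple $(i,\bd,\mu)$, where $(i,\bd)$ is its profile, and $\mu$ is $1$ if the element is marked and $0$ otherwise. Let $S$ be the finite set of all such triples.

\begin{definition}\label{def:peelable}
An isomorphism-invariant property $\cP$ of marked graphs is \emph{peelable} if there is a notion of \emph{removable} node such that:
\begin{enumerate}
\item[C1:] for all large enough $K$, an element is removable in $(G_\omega,M)$ exactly when its state lies in a fixed subset of $S$, the \emph{removable states};
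\item[C2:] the graph with no nodes has $\cP$, and every other marked graph with $\cP$ has a removable node;
\item[C3:] in any marked graph, peeling a removable node does not change whether $\cP$ holds.
\end{enumerate}
\end{definition}

Fix a peelable $\cP$. For a map $\sigma:\Delta\to S$, let $F(\sigma)$ be the sum of $\w(\omega)$ over the marked interpretations $(\omega,M)$ on $\Delta$ such that each element $c$ has state $\sigma(c)$ and $(G_\omega,M)$ has $\cP$. Renaming the elements preserves weights, states and $\cP$. Hence $F(\sigma)$ depends only on the \emph{cardinality vector} $\bk$ of $\sigma$, given by $k_s=|\sigma^{-1}(s)|$, and we also write it as $F(\bk)$. Thus $F(\bk)$ refers to any \emph{one} map with this cardinality vector.

Suppose we peel an element $a$ of 1-type $i$, and $(a,c)$ has 2-table $l$. Then $c$ keeps its 1-type, stops counting $a$ in its profile, and may become marked. Its states $t=(j,\be,\nu)$ before and $t'=(j',\be',\nu')$ after satisfy
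\begin{equation}\label{eq:step}
j=j',\qquad
\be=\min(K,\,\be'+\one_{i\bar l}),\qquad
\nu'=\begin{cases}1&\text{if $l$ makes $R(x,y)$ true,}\\ \nu&\text{otherwise.}\end{cases}
\end{equation}
We write $t\xrightarrow{i,l}t'$ when \eqref{eq:step} holds. With indeterminates $X_{t'}$ and $Y_{jl}$, we list the possibilities for an element in state $t=(j,\be,\nu)$ in the polynomial
\[
L_{i,t}\coloneqq\sum_{(l,t'):\ t\xrightarrow{i,l}t'} v_l\,Y_{jl}\,X_{t'}.
\]

\begin{lemma}[Counting by Peeling]\label{lem:peel}
We have $F(\bm 0)=1$. Let $\bk\neq\bm 0$. If $k_s=0$ for all removable states $s$, then $F(\bk)=0$. Otherwise, choose any removable state $s=(i,\bd,\mu)$ with $k_s>0$, put $\bh=\bk-\one_s$, and expand
\begin{equation}\label{eq:product}
\prod_{t\in S}L_{i,t}^{\,h_t}=\sum_{\bmm,\bk'}T(\bmm,\bk')\,Y^{\bmm}X^{\bk'}.
\end{equation}
Then
\begin{equation}\label{eq:rec}
F(\bk)=w_i\sum_{\bmm:\ \min(K,\bmm)=\bd}\ \ \sum_{|\bk'|=|\bk|-1}T(\bmm,\bk')\,F(\bk').
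\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from C1 and C2. For the third, fix $\sigma:\Delta\to S$ with cardinality vector $\bk$, and an element $a$ with $\sigma(a)=s$. Let $\Delta'=\Delta\setminus\{a\}$, and let $M$ be the set of elements marked by $\sigma$. Call a family $(l_c,\sigma'(c))_{c\in\Delta'}$ of 2-tables and states \emph{compatible} if
\begin{enumerate}
\item[(a)] $\sigma(c)\xrightarrow{i,l_c}\sigma'(c)$ for every $c\in\Delta'$, and
\item[(b)] $\min(K,\bmm)=\bd$, where $m_{jl}$ is the number of $c\in\Delta'$ such that $\sigma(c)$ has 1-type $j$ and $l_c=l$.
\end{enumerate}

Take a marked interpretation $(\omega,M)$ with states $\sigma$. Let $l_c$ be the 2-table of $(a,c)$, let $(\omega',M')$ be the result of peeling $a$, and let $\sigma'$ be its states. This family is compatible, by \eqref{eq:step} and the definition of the profile of $a$.

Conversely, take a compatible family and any $(\omega',M')$ on $\Delta'$ with states $\sigma'$. There is exactly one extension $\omega$ of $\omega'$ in which $a$ has 1-type $i$ and each $(a,c)$ has 2-table $l_c$. By (a) and the first two equations in \eqref{eq:step}, each $c\in\Delta'$ has in $\omega$ the profile prescribed by $\sigma$. By (b), so does $a$. Thus $(\omega,M)$ has states $\sigma$. By the third equation in \eqref{eq:step}, peeling $a$ from it gives back $(\omega',M')$.

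These two constructions are mutually inverse, and $\w(\omega)=w_i\,\w(\omega')\prod_c v_{l_c}$. As $a$ is removable, C3 shows that $(G_\omega,M)$ has $\cP$ if and only if $(G_{\omega'},M')$ does. Therefore
\[
F(\sigma)=w_i\sum_{\text{compatible families}}F(\sigma')\prod_{c\in\Delta'}v_{l_c}.
\]
The product in \eqref{eq:product} is $\prod_{c\in\Delta'}L_{i,\sigma(c)}$. Choosing one term from each factor is the same as choosing a family that satisfies (a). The chosen terms multiply to $Y^{\bmm}X^{\bk'}\prod_c v_{l_c}$, where $\bmm$ is as in (b) and $\bk'$ is the cardinality vector of $\sigma'$. Grouping the compatible families by $(\bmm,\bk')$ gives \eqref{eq:rec}.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\cP$ be peelable, and let $\cP(R)$ be the axiom stating that $(G_\omega,\{1\})$ has $\cP$. Then $\cP(R)$ is liftable.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:profiles} to $\Phi$, with $K$ also large enough for C1. The required count is the sum of $F(\sigma)$ over the maps $\sigma:[n]\to S$ that use only profiles from $A$ and mark exactly the element $1$. So it equals $\sum_{|\bk|=n}N(\bk)F(\bk)$, where
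\begin{equation}\label{eq:start}
\Bigl(\sum_{p\in A}X_{(p,1)}\Bigr)\Bigl(\sum_{p\in A}X_{(p,0)}\Bigr)^{n-1}=\sum_{\bk}N(\bk)X^{\bk}.
\end{equation}
Tabulate $F(\bk)$ for $|\bk|=0,1,\dots,n$ by Lemma~\ref{lem:peel}. There are at most $(n+1)^{|S|}$ entries. The products \eqref{eq:product} and \eqref{eq:start} have at most $n$ factors, each of degree at most two in a fixed set of variables $X,Y$. Multiplying them out one factor at a time takes polynomially many operations. Every coefficient and table entry that arises is a sum of $2^{O(n^2)}$ products of $O(n^2)$ weights. It is therefore a polynomial of degree $O(n^2)$ in the fixed set of variables $z_P$, with coefficients of $O(n^2)$ bits if the weights are rational. Hence each operation also takes polynomial time.
\end{proof}

All the counting is now done. It remains to check C1--C3 for the three properties in Table~\ref{tab:rules}.

\begin{table}[ht]
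\centering
\begin{tabular}{l|l|l}
Axiom & Property $\cP$ & Removable nodes\\
\hline
$\ax{Acyclic}(R)$ & no directed cycle & indegree zero\\
$\ax{Connected}(R)$ & all nodes reachable from $M$ & marked\\
$\ax{Forest}(R)$ & no undirected cycle & at most one neighbor
\end{tabular}
\caption{The three instances of counting by peeling.}
\label{tab:rules}
\end{table}

\section{WFOMC with DAG Axiom}\label{sec:dag}

\begin{definition}
The axiom $\ax{Acyclic}(R)$ states that $R$ has no loops and no directed cycles. The axiom $\ax{Acyclic}(R,\ax{Source},\ax{Sink})$ also requires the two unary predicates to hold exactly at the nodes of indegree zero and of outdegree zero, respectively.
\end{definition}

\begin{proposition}\label{prop:dag}
The property $\cP_{\mathrm{dag}}$ of having no directed cycle is peelable.
\end{proposition}

\begin{proof}
Call a node removable if its indegree is zero. This means that $d_{jl}=0$ whenever $l$ makes $R(y,x)$ true, which gives C1. In a non-empty DAG, the first node of a longest directed path is removable, which gives C2. A removable node lies on no directed cycle, which gives C3.
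\end{proof}

\begin{theorem}\label{thm:dag}
$\ax{Acyclic}(R)$ and $\ax{Acyclic}(R,\ax{Source},\ax{Sink})$ are liftable.
\end{theorem}

\begin{proof}
The first axiom is $\ax{Irr}(R)\land\cP_{\mathrm{dag}}(R)$, so Lemma~\ref{lem:lift} applies. The second adds the C$^2$ sentence
\[
\forall x.\,\bigl((\ax{Source}(x)\leftrightarrow\neg\exists y.\,R(y,x))\land(\ax{Sink}(x)\leftrightarrow\neg\exists y.\,R(x,y))\bigr).\qedhere
\]
\end{proof}

\begin{example}
To count plain DAGs, it is enough to remember whether each node is a source. Let $D(\alpha,\beta)$ count the DAGs on $[\alpha+\beta]$ whose set of sources is $[\alpha]$. When we peel a source $a$, each non-source either becomes a source, in which case the arc from $a$ is forced, or does not, in which case that arc is optional. Hence, for $\alpha\geq1$,
\[
D(\alpha,\beta)=\sum_{\gamma=0}^{\beta}\binom{\beta}{\gamma}2^{\beta-\gamma}D(\alpha-1+\gamma,\beta-\gamma),
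\]
with $D(0,0)=1$ and $D(0,\beta)=0$ for $\beta>0$. Summing over the possible sets of sources gives $4\cdot79+6\cdot33+4\cdot7+1=543$ DAGs on four nodes.
\end{example}

\section{WFOMC with Connectivity Axiom}\label{sec:connected}

\begin{definition}
The axiom $\ax{Connected}(R)$ states that $R$ is irreflexive and symmetric, and that the undirected graph it defines is connected.
\end{definition}

Deleting a node can disconnect a graph. We therefore work with reachability from the marked nodes, where paths of length zero are allowed.

\begin{proposition}\label{prop:reach}
The property $\cP_{\mathrm{reach}}$ that every node is reachable from $M$ by a directed path is peelable.
\end{proposition}

\begin{proof}
Call a node removable if it is marked. Then C1 and C2 are immediate. For C3, let $(G',M')$ result from peeling $a\in M$. The node $a$ is reachable from $M$, so consider $c\neq a$. A path from $M$ to $c$ in $G$ either avoids $a$, or has a final segment that avoids $a$ and starts at an out-neighbor of $a$. In both cases $c$ is reachable from $M'$ in $G'$. Conversely, a path from $M'$ to $c$ in $G'$ either starts in $M$ or can be prefixed with $a$.
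\end{proof}

\begin{theorem}\label{thm:connected}
$\ax{Connected}(R)$ is liftable.
\end{theorem}

\begin{proof}
An undirected graph on $[n]$ is connected exactly when every node is reachable from $1$. So the axiom is $\ax{Irr}(R)\land\ax{Sym}(R)\land\cP_{\mathrm{reach}}(R)$, and Lemma~\ref{lem:lift} applies.
\end{proof}

\section{Trees and Forests}\label{sec:forest}

\begin{definition}
The axioms $\ax{Forest}(R)$ and $\ax{Tree}(R)$ state that $R$ is irreflexive and symmetric, and defines a forest or a tree, respectively. The axiom $\ax{DirectedForest}(R)$ states that $R$ is a DAG with all indegrees at most one. The axiom $\ax{DirectedTree}(R,\ax{Root})$ also requires that exactly one node has indegree zero, and that $\ax{Root}$ holds exactly at that node.
\end{definition}

Call two nodes \emph{neighbors} if an arc joins them in either direction. An \emph{undirected cycle} is a cycle in the resulting simple undirected graph.

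\begin{proposition}\label{prop:forest}
The property $\cP_{\mathrm{forest}}$ of having no undirected cycle is peelable.
\end{proposition}

\begin{proof}
Call a node removable if it has at most one neighbor. Since $K\geq2$, this means that the entries $d_{jl}$ for which $l$ makes $R(x,y)\lor R(y,x)$ true sum to at most one, which gives C1. In a non-empty forest, an endpoint of a longest path is removable, which gives C2. A removable node lies on no undirected cycle, which gives C3.
\end{proof}

\begin{theorem}\label{thm:forest}
The axioms $\ax{Forest}(R)$, $\ax{Tree}(R)$, $\ax{DirectedForest}(R)$ and $\ax{DirectedTree}(R,\ax{Root})$ are liftable.
\end{theorem}

\begin{proof}
A forest on $n$ nodes is a tree exactly when it has $n-1$ edges. Hence
\begin{align*}
\ax{Forest}(R)&\equiv\ax{Irr}(R)\land\ax{Sym}(R)\land\cP_{\mathrm{forest}}(R),\\
\ax{Tree}(R)&\equiv\ax{Forest}(R)\land|R|=2n-2,\\
\ax{DirectedForest}(R)&\equiv\ax{Acyclic}(R)\land\forall x\,\exists^{\leq1}y.\,R(y,x),\\
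\ax{DirectedTree}(R,\ax{Root})&\equiv\ax{DirectedForest}(R)\land(\exists^{=1}x.\,\ax{Root}(x))\\
&\qquad\land\forall x.\,(\ax{Root}(x)\leftrightarrow\neg\exists y.\,R(y,x)).
\end{align*}
The claim follows from Lemma~\ref{lem:lift} and Theorem~\ref{thm:dag}.
\end{proof}

\begin{remark}
Forests are the case $r=1$ of \emph{$r$-degenerate} graphs, in which every non-empty subgraph has a node with at most $r$ neighbors. For each fixed $r$, this property is peelable too, and so gives a liftable axiom. Call a node $a$ removable if it has at most $r$ neighbors. Then C1 holds for $K>r$, and C2 holds by definition. For C3, any subgraph that contains $a$ has $a$ as a node with at most $r$ neighbors, and the remaining subgraphs are those of $G-a$.
\end{remark}

\section*{Conclusion}

We have proved the theorem of Malhotra, Bizzaro and Serafini, for all of C$^2$ with cardinality constraints and arbitrary symmetric weights, from a normal form, one recurrence and three facts about deleting a node. The simplification comes from keeping the degree information that counting quantifiers refer to, since the same information locates an element that can be deleted safely.

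We make no claim of a faster algorithm. The degree of our polynomial bound grows with the number of states, which we have not tried to minimize. On the other hand, Lemma~\ref{lem:peel} uses only sums and products, so it holds over every commutative semiring. For example, with non-negative weights and maximum in place of sum, it yields the largest weight of a model. Strong connectivity, which is liftable by \cite{Kuang} and is not part of the theorem of \cite{MBS}, is not covered by our three rules. This leaves a question:
\begin{center}
\emph{Can a bounded amount of information per element also make\\ strong connectivity amenable to peeling?}
\end{center}

\begin{thebibliography}{99}

\bibitem{MLN}
M.~Richardson, P.~Domingos, Markov logic networks, Machine Learning 62 (2006) 107--136.

\bibitem{VdB}
G.~Van den Broeck, On the completeness of first-order knowledge compilation for lifted probabilistic inference, in: Advances in Neural Information Processing Systems 24, 2011.

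\bibitem{Skolem}
G.~Van den Broeck, W.~Meert, A.~Darwiche, Skolemization for weighted first-order model counting, in: Proc.\ KR, 2014.

\bibitem{Kuzelka}
O.~Ku\v{z}elka, Weighted first-order model counting in the two-variable fragment with counting quantifiers, Journal of Artificial Intelligence Research 70 (2021) 1281--1307.

\bibitem{Beame}
P.~Beame, G.~Van den Broeck, E.~Gribkoff, D.~Suciu, Symmetric weighted first-order model counting, in: Proc.\ PODS, 2015.

\bibitem{MBS}
S.~Malhotra, D.~Bizzaro, L.~Serafini, Lifted inference beyond first-order logic, Artificial Intelligence 342 (2025) 104310. arXiv:2308.11738.

\bibitem{Kuang}
Q.~Kuang, O.~Ku\v{z}elka, Y.~Wang, Y.~Wang, Bridging weighted first order model counting and graph polynomials, in: Proc.\ CSL, LIPIcs 363, 2026, article 7. arXiv:2407.11877.

\bibitem{Tree}
T.~van Bremen, O.~Ku\v{z}elka, Lifted inference with tree axioms, Artificial Intelligence 324 (2023) 103997.

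\bibitem{Scott}
D.~Scott, A decision method for validity of sentences in two variables, Journal of Symbolic Logic 27 (1962).

\bibitem{GOR}
E.~Gr\"adel, M.~Otto, E.~Rosen, Two-variable logic with counting is decidable, in: Proc.\ LICS, 1997.

\bibitem{Order}
J.~T\'oth, O.~Ku\v{z}elka, Lifted inference with linear order axiom, in: Proc.\ AAAI, 2023.

\bibitem{Sampling}
Y.~Wang, J.~Pu, Y.~Wang, O.~Ku\v{z}elka, Lifted algorithms for symmetric weighted first-order model sampling, Artificial Intelligence 331 (2024) 104114. arXiv:2308.08828.

\bibitem{Sun}
S.~Sun, A.~Klipfel, O.~Ku\v{z}elka, Y.~Wang, Y.~Chang, A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers, 2026. arXiv:2605.03391.

\bibitem{Zou}
K.~Zou, V.~K\r{u}la, Y.~Wang, Y.~Wang, Y.~Chang, O.~Ku\v{z}elka, Practical lifted sampling for two-variable logic with counting quantifiers, 2026. arXiv:2612.16091.

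\bibitem{Kahn}
A.~B.~Kahn, Topological sorting of large networks, Communications of the ACM 5 (1962) 558--562.

\bibitem{GPV}
A.~Genitrini, M.~P\'epin, A.~Viola, Unlabelled ordered DAGs and labelled DAGs: constructive enumeration and uniform random sampling, in: Proc.\ LAGOS, 2021.

\bibitem{GGP}
W.~Gabryelski, Z.~Go{\l}\c{e}biewski, M.~P\'epin, Boltzmann sampling and optimal exact-size sampling for directed acyclic graphs, 2026. arXiv:2602.08471.

\bibitem{Moon}
J.~W.~Moon, Counting Labelled Trees, Canadian Mathematical Congress, 1970.

\bibitem{Spencer}
J.~Spencer, Enumerating graphs and Brownian motion, Communications on Pure and Applied Mathematics 50 (1997) 291--294.

\end{thebibliography}

\end{document}
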